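# Butcher series and a Kalman condition for nonlinear parabolic systems forced in finitely many modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider analytic parabolic systems with constant coefficients on a torus, possibly fully nonlinear. We ask whether small data can be steered exactly to zero by forcing finitely many Fourier modes of each component. For the linearized system this is never possible. We show that the answer is given by a Kalman condition in which the nonlinear term replaces the control matrix. A quantitative form of this condition defines a time $T_*\in[0,\infty]$: local null controllability holds for $T>T_*$ and fails for $T<T_*$. The control is smooth and is a convergent power series in the initial datum. In one space dimension, or for algebraic coefficients, $T_*=0$ if the rank condition holds at all but finitely many frequencies, and $T_*=\infty$ otherwise.

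## Introduction

The solution of an analytic evolution equation can be expanded as a sum over trees, its Butcher series [7]. D. Harrivel [16] looks for the control in the same form and cancels the final state one tree at a time. This works for ordinary differential equations whose linearization satisfies the Kalman condition. He suggests that trees should also be useful for partial differential equations, and for systems whose linearization is not controllable. We treat a problem with both features, in which the linearization misses all but finitely many directions.

Control by finitely many Fourier modes was introduced by A. Agrachev and A. Sarychev [1] and developed in [20, 14, 19]; see [6] for a recent localized version. These works give approximate controllability, or exact controllability of finite-dimensional projections. The exact results of [13, 12] also use finitely many scalar inputs, but their profiles contain infinitely many modes and the linearization is controllable. J.-M. Coron and E. Crépeau [9] recover a missing direction by an expansion of finite order. K. Beauchard and F. Marbach [3] construct parabolic equations in which a quadratic term restores null controllability. Here we obtain a criterion for a whole class of systems, and the proof uses trees of unbounded size.

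Let $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$ and let $a\ge2$ be an integer. For $u:\mathbb T^d\to\mathbb R^n$ put $Ju=(\partial^\alpha u)_{|\alpha|\le a}$. Let $G$ be an $\mathbb R^n$-valued analytic function on a convex open neighbourhood $\Omega$ of the zero jet, with $G(0)=0$. Denote by $E_\kappa$ the space of $\mathbb R^n$-valued trigonometric polynomials with frequencies $|k|\le\kappa$. We study the problem

$$\partial_tu=G(Ju)+v,\qquad v(t)\in E_\kappa,\qquad u(0)=u^0. \tag{P}$$

Fix $s>2a+d/2$. Solutions are understood to belong to $C([0,T];H^s)$, with $Ju$ taking its values in $\Omega$. Write the Taylor expansion as

$$G(Ju)=Au+F(u),\qquad F(u)=\sum_{p\ge2}F_p(u,\dots,u),$$

with $F_p$ symmetric and $p$-linear. Let $A(k)$ be the symbol of $A$. We assume parabolicity:

**(H)** There is $c>0$ such that, for large $|k|$, the eigenvalues of $A(k)$ have real part at most $-c|k|^a$.

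We now attach a matrix to the nonlinear term. Define polynomials $m_p$ by

$$F_p(\xi_1e^{il_1\cdot x},\dots,\xi_pe^{il_p\cdot x})=m_p(l_1,\dots,l_p;\xi)\,e^{i(l_1+\dots+l_p)\cdot x}.$$

Take the $\xi_j$ in the canonical basis and expand

$$m_p(l_1,\dots,l_{p-1},\,k-l_1-\dots-l_{p-1};\xi) \tag{1}$$

in powers of $il_1,\dots,il_{p-1}$. The coefficients are polynomials in $ik$ of degree at most $a$, with coefficients in $\mathbb R^n$. As $p$ and $\xi$ vary they span a finite-dimensional space $\mathcal B$. Let $B(k)$ be a matrix whose columns form a basis of $\mathcal B$, with $B=0$ if $F=0$. Its range is the space that the nonlinear terms can produce at frequency $k$.

If $F(u)$ were a free input, the mode $k$ would be controllable exactly when

$$K(k):=\big(B(k),A(k)B(k),\dots,A(k)^{n-1}B(k)\big)\quad\text{has rank }n. \tag{K}$$

Consider the following quantitative form of (K):

$$|e^{TA(k)^*}y|\le|K(k)^*y|\quad\text{for all }y\in\mathbb C^n,\text{ for all but finitely many }k\in\mathbb Z^d. \tag{2}$$

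Let $T_*$ be the infimum of the $T>0$ satisfying (2), with $\inf\emptyset=\infty$.

**Theorem 1.** *Assume (H).*

1. *If $T_*<\infty$, there is $\kappa$, depending only on $G$, with the following property. For all $T>T_*$ and $\varepsilon>0$ there is $r>0$ such that every $u^0$ with $\|u^0\|_{H^s}<r$ is steered to $u(T)=0$ by a control $v\in C_c^\infty((0,T);E_\kappa)$. Both $u$ and $v$ stay smaller than $\varepsilon$ in $H^s$. The map $u^0\mapsto v$ is the sum of a power series converging in $C([0,T];E_\kappa)$.*
2. *If $0<T<T_*$, there is an analytic function $u^0$ such that no multiple $\lambda u^0$, $\lambda\neq0$, can be steered to zero at time $T$, for any $\kappa$ and any $v\in L^1(0,T;E_\kappa)$.*

**Corollary 2.** *Assume (H), and suppose that $d=1$ or that the Taylor coefficients of $G$ are algebraic numbers. If (K) holds for all but finitely many $k$, then (P) is locally null controllable in every time $T>0$, for one fixed $\kappa$. Otherwise it is not locally null controllable for any $T$ and $\kappa$.*

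**Remark 1.** For general real coefficients $T_*$ can take any value in $[0,\infty]$ (Example 2.3). Conditions of the form (K) are known for linear systems with distributed controls [2], and minimal times of arithmetic origin go back to [11]. We do not decide the case $T=T_*$, and we do not determine the least $\kappa$ in general.

**Remark 2.** Unlike the series of [16], the series for $v$ must have a nonzero constant term. Otherwise, differentiating $u(T)=0$ at $u^0=0$ would give $e^{TA}u^0\in E_\kappa$ for all $u^0$.

The constant term is a loop from $0$ to $0$, as in Coron's return method [8]. We build it from approximate loops. The $N$-th one closes up to an error $Ce^{-N^2}$, and along it the frequencies $|k|\le N$ can be controlled at cost $Ce^{N\log^5N}$. Dissipation beats this cost, so an iteration of Lebeau–Robbiano type [17, 18] applies.

Section 1 sets up the Butcher series and shows that trees of size $O(N)$ generate the frequencies $|k|\le N$. Section 2 constructs the loops, proves the results above and gives examples.

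## 1. Planar trees

**Notation.** We write $\langle k\rangle=(1+|k|^2)^{1/2}$, and $\Pi_N$ for the Fourier projection onto $E_N$. The positive constants $C,c$ may depend on $G,s,T$, but not on $k$, $p$ or $N$. Real spaces are complexified when we speak of holomorphic maps.

**Definition 1.1.** Let $\mathcal T$ be the set of planar rooted trees whose internal vertices have at least two children. Its elements are the single leaf $\circ$ and the trees $[b_1,\dots,b_p]$, $p\ge2$, obtained by joining $b_1,\dots,b_p\in\mathcal T$ to a new root. A *comb* is a tree in which only the last child of a vertex may be internal.

A tree with $j$ leaves has fewer than $2j$ vertices, so there are at most $16^j$ such trees.

### 1.1 Norms adapted to the nonlinear term

The matrices $\tilde A=\langle k\rangle^{-a}A(k)$, $\tilde B=\langle k\rangle^{-a}B(k)$ and $\tilde K=(\tilde B,\dots,\tilde A^{n-1}\tilde B)$ are bounded in $k$. By the Cayley–Hamilton theorem $\tilde A\tilde K=\tilde K\Gamma$, where $\Gamma$ is a bounded block companion matrix with the same eigenvalues as $\tilde A$.

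For a bounded family of matrices $M$ with spectrum in $\{\operatorname{Re}z\le-c\}$, the Schur form gives $|e^{tM}|\le Ce^{-ct/2}$. Hence, for large $|k|$ and $t\ge0$,

$$e^{tA(k)}\tilde K=\tilde K\Gamma_t,\qquad |e^{tA(k)}|+|\Gamma_t|\le Ce^{-ct\langle k\rangle^a}, \tag{1.1}$$

where $\Gamma_t=e^{t\langle k\rangle^a\Gamma}$. In particular, if (2) holds at time $T$ with an extra factor $C\langle k\rangle^C$ on the right, then (2) holds at all later times. Thus $T_*$ does not depend on the basis of $\mathcal B$.

For the rest of this section assume $T_*<\infty$. Choose $\kappa_0$ such that (K) and (1.1) hold for $|k|>\kappa_0$. Define Hermitian norms on $\mathbb C^n$ by

$$|\xi|_k=\min\{|w|:\ \xi=\tilde K(k)w\}\quad(|k|>\kappa_0),\qquad |\xi|_k=|\xi|\quad(|k|\le\kappa_0).$$

The polynomial $\mathcal D(k)=\det K(k)K(k)^*$ is not zero. Under (K), the least singular value of $K(k)^*$ is at least $\mathcal D(k)|K(k)|^{1-2n}$. For all $k$ and $0\le t\le T$ we therefore have

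$$|\xi|\le C|\xi|_k,\qquad \mathcal D(k)|\xi|_k\le C\langle k\rangle^C|\xi|, \tag{1.2}$$

$$|A(k)\xi|_k\le C\langle k\rangle^a|\xi|_k,\qquad |B(k)w|_k\le C\langle k\rangle^a|w|,\qquad |e^{tA(k)}\xi|_k\le Ce^{-ct\langle k\rangle^a}|\xi|_k. \tag{1.3}$$

Let $H\subset H^s$ be the Hilbert space of real functions with norm

$$\|u\|^2=\sum_k\langle k\rangle^{2s}|\hat u(k)|_k^2.$$

Translations $u\mapsto u^\theta$, $\theta\in\mathbb T^d$, are isometries of $H$, and the projections $\Pi_N$ are orthogonal. On an interval $[0,\tau]$ with $\tau\le T$ we use the norm, of Chemin–Lerner type,

$$\|u\|_{\mathcal X}^2=\sum_k\langle k\rangle^{2s}\sup_t|\hat u(t,k)|_k^2,$$

for functions with continuous Fourier coefficients. Replacing $|\cdot|_k$ by $|\cdot|$ defines $\mathcal X^0$. Then $\mathcal X\subset C([0,\tau];H)$ and $\mathcal X\subset\mathcal X^0\subset C([0,\tau];H^s)$. Put $Ig(t)=\int_0^te^{(t-t')A}g(t')\,dt'$.

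**Lemma 1.1.** *Uniformly in $\tau\le T$,*

$$\|\langle \nabla\rangle^{-a}F_p(u_1,\dots,u_p)\|\le C^p\prod_j\|u_j\|_{H^s},\qquad \|IF_p(u_1,\dots,u_p)\|_{\mathcal X}\le C^p\prod_j\|u_j\|_{\mathcal X^0}.$$

*Proof.* Fix $l_1,\dots,l_{p-1}$ and arbitrary $\xi_j\in\mathbb C^n$. As a polynomial in $k$, the expression (1) belongs to $\mathcal B\otimes\mathbb C$. By analyticity of $G$, its coefficients are at most $C^p\prod_{j<p}\langle l_j\rangle^{2a}\prod_j|\xi_j|$. So for $k=l_1+\dots+l_p$, (1.3) gives

$$|m_p(l_1,\dots,l_p;\xi)|_k\le C^p\langle k\rangle^a\prod_{j<p}\langle l_j\rangle^{2a}\prod_j|\xi_j|.$$

By symmetry we may take $l_p$ to be a frequency of largest modulus, so that $\langle k\rangle\le p\langle l_p\rangle$. The first estimate follows from Young's inequality and $\sum_l\langle l\rangle^{2a}|\hat u(l)|\le C\|u\|_{H^s}$. For the second, apply the same argument to $\sup_t|\hat u_j(t,l)|$, and note that $I$ gains a factor $C\langle k\rangle^{-a}$ by (1.3). ∎

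### 1.2 Application: Butcher series

Fix $\kappa\ge1$ and set

$$\Phi(\circ)=e^{tA}u^0+Iv,\qquad \Phi([b_1,\dots,b_p])=IF_p(\Phi(b_1),\dots,\Phi(b_p)).$$

For a large real number $N$ we also consider the truncated system on $X=E_{\kappa N^2}\subset H$:

$$x'=f(x)+v,\qquad x(0)=0,\qquad f(x)=Ax+\Pi_{\kappa N^2}F(x). \tag{1.4}$$

By Lemma 1.1, $f$ is holomorphic and bounded by $N^C$ on a ball whose radius is independent of $N$. It commutes with translations. Write $S^X_\tau(v)=x(\tau)$.

**Proposition 1.2.** *There is $\rho>0$ such that the following holds uniformly in $\tau\le T$ and $N$.*

1. *If $\mu:=\|u^0\|+\|v\|_{L^1}<\rho$, then $u=\sum_{b\in\mathcal T}\Phi(b)$ solves (P) and $\|u\|_{\mathcal X}\le C\mu$. The map $S_\tau(u^0,v)=u(\tau)$ is holomorphic on this ball. The same bound holds for (1.4).*
2. *If $\|v\|_{L^1}\le\rho/2$, then $S_\tau(0,v)-S_\tau^X(v)$ and its differential in $v$ have norm at most $Ce^{-N^2}$.*

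*Moreover, for $T_*<T_1\le T$, the uncontrolled evolution during time $T_1$ is holomorphic from a neighbourhood of $0$ in $H^s$ into $H$.*

*Proof.* By Lemma 1.1, the trees with $j$ leaves contribute at most $(C\mu)^j$. This is at most $e^{-j}$ if $\rho$ is small. Grouping the trees according to their root gives $u=\Phi(\circ)+IF(u)$. The series for (1.4) is obtained by inserting $\Pi_{\kappa N^2}$ at each vertex, and it satisfies the same estimates. This proves 1.

When $u^0=0$, a tree with $j$ leaves only involves frequencies $|k|\le\kappa j$. So the two series agree on trees with at most $N^2$ leaves. Summing the remaining terms and using Cauchy's estimate gives 2.

Finally let $u^0$ be small in $H^s$. The series converges in $\mathcal X^0$, and the sum over $b\ne\circ$ converges in $\mathcal X$. For $T_*<T_0<T_1$, the dual form of (2) gives $|e^{T_0A(k)}\xi|_k\le C\langle k\rangle^{na}|\xi|$. By (1.3), $e^{T_1A}$ is then bounded from $H^s$ to $H$. ∎

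**Remark 1.1.** Small solutions are unique. The difference of two of them satisfies $w=I(\sum_{|\alpha|\le a}c_\alpha\partial^\alpha w)$ with $c_\alpha$ small in $L^\infty$, and $I$ maps $L^2_tL^2_x$ boundedly to $L^2_tH^a_x$ by (1.1).

### 1.3 Combs and Lie brackets

The matrix $B(k)$ takes into account interactions between arbitrary frequencies. We show that interactions of bounded frequencies with one frequency smaller than $k$ are enough.

**Lemma 1.3.** *There are integers $P,R$ and $\kappa\ge PR$, depending only on $G$, with the following property. If $|k|>\kappa$ and $|\xi|_k\le1$, then $\xi e^{ik\cdot x}$ is a linear combination of functions*

$$A^jF_p\big(\xi_1e^{il_1\cdot x},\dots,\xi_{p-1}e^{il_{p-1}\cdot x},\ \xi'e^{ik'\cdot x}\big),\qquad 0\le j<n,\quad 2\le p\le P.$$

*Here the $\xi_i$ are canonical basis vectors, $|l_i|\le R$, $k'=k-\sum l_i$, $|k'|\le|k|-1$ and $|\xi'|_{k'}\le1$. The sum of the moduli of the coefficients is at most $C\langle k\rangle^C$.*

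*Proof.* Choose $P$ such that the coefficients of (1) with $p\le P$ span $\mathcal B$. Fix $k$ and $y\in\mathbb C^n$. For $p\le P$ and canonical $\xi_1,\dots,\xi_p$, consider the following polynomials in $l=(l_1,\dots,l_{p-1})$:

$$Q(l)=y^*m_p\Big(l,\,k-\sum l_i;\xi\Big),\qquad Q_0(l)=\mathcal D\Big(k-\sum l_i\Big).$$

The degree of $QQ_0$ is bounded by an integer $D$ independent of $k$. The homogeneous part of top degree of $Q_0$ is nonzero and independent of $k$. On polynomials of bounded degree, compactness gives $|QQ_0|\ge c|Q||Q_0|$ for the norm of the coefficients. Hence $|Q|\le C|QQ_0|$.

Let $\mathbf e$ be a signed coordinate vector with $k\cdot\mathbf e\ge|k|/\sqrt d$. Let each $l_i$ range over the grid $M\mathbf e+\{0,\dots,D\}^d$, where the fixed integer $M$ is so large that $k\cdot l_i\ge2|k|$. Then $|l_i|\le R$ for a fixed $R$, and for large $|k|$

$$|k'|^2\le|k|^2-4|k|+P^2R^2\le(|k|-1)^2.$$

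Choose $\kappa\ge\max(\kappa_0,PR)$ such that this holds for $|k|>\kappa$.

A polynomial of degree at most $D$ is determined by its values on such a grid, and only finitely many grids occur. So every column $b(k)$ of $B(k)$ satisfies

$$|y^*b(k)|\le C\max_{p,\xi,l}\big|y^*\,\mathcal D(k')\,m_p(l,k';\xi)\big|\qquad\text{for all }y.$$

By duality, $b(k)$ is a combination of the vectors $\mathcal D(k')m_p(l,k';\xi)$ with bounded coefficients. By (1.2), $|\mathcal D(k')\xi_p|_{k'}\le C\langle k\rangle^C$. It remains to write the given vector as $\tilde K(k)w$ with $|w|\le1$. ∎

We fix this $\kappa$ and an orthonormal basis $e_1,\dots,e_m$ of $E_\kappa$. For vector fields on $X$ put $[Z,Y]=DY\cdot Z-DZ\cdot Y$. A *bracket of length $q$* is a field

$$\operatorname{ad}Z_1\cdots\operatorname{ad}Z_{q-1}\,e_i,\qquad Z_j\in\{f,e_1,\dots,e_m\}.$$

Apply Cauchy's estimate on $q$ nested balls with equally spaced radii. It shows that on a fixed ball around $0$,

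$$\text{a bracket of length }q\text{ is bounded by }(qN^C)^q. \tag{1.5}$$

**Proposition 1.4.** *For large $N$, every $\psi\in E_N$ with $\|\psi\|\le1$ can be written $\psi=\sum c_YY(0)$, where the $Y$ are brackets of length at most $CN$ and $\sum|c_Y|\le N^{CN}$.*

*Proof.* Apply Lemma 1.3 at most $N$ times to each Fourier component of $\psi$. We obtain a sum over combs, as in the saturation argument of [15]. More precisely, $\psi$ is a combination of terms $L_1\cdots L_je_i$ with $j\le CN$ and total coefficient at most $N^{CN}$. Each $L$ is either $A$ or $F_p(\varphi_1,\dots,\varphi_{p-1},\cdot)$, with $p\le P$ and the $\varphi_i$ in a fixed finite subset of $E_R\otimes\mathbb C$. All frequencies involved have modulus at most $N$, so the truncation has no effect.

Each $L$ is the linear part of a field vanishing at $0$. For $A$ this field is $f$. For the other operators take

$$Z(x)=\frac1{p!}\big(D^{p-1}f(x)-D^{p-1}f(0)\big)(\varphi_1,\dots,\varphi_{p-1}).$$

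The first term is a multiple of $\operatorname{ad}\varphi_1\cdots\operatorname{ad}\varphi_{p-1}f$. The second is a constant field in $E_\kappa\otimes\mathbb C$, because $\kappa\ge PR$. By the Jacobi identity, $\operatorname{ad}Z$ is a noncommutative polynomial in $\operatorname{ad}f,\operatorname{ad}e_1,\dots,\operatorname{ad}e_m$, with degree and coefficients independent of $N$.

If $Z(0)=0$, then $[Z,Y](0)=-DZ(0)Y(0)$ for every $Y$. Thus

$$L_1\cdots L_je_i=\pm(\operatorname{ad}Z_1\cdots\operatorname{ad}Z_j\,e_i)(0).$$

Expanding the $\operatorname{ad}Z$ costs a factor $C^N$. We conclude by taking real parts. ∎

## 2. Application to control theory

Put $\ell=\log N$ and

$$h=e^{-\ell^3},\qquad \eta=e^{-\ell^4},\qquad \delta=e^{-N\ell^5},\qquad r_N=e^{-N^{3/2}}.$$

The first part of Theorem 1 follows from a quantitative statement.

**Theorem 2.1.** *Assume (H) and $T_*<\infty$. For every large $N$ there are a time $\tau_N\le CN^{-1/2}$ and a continuous affine map $u^0\mapsto v\in C_c^\infty((0,\tau_N);E_\kappa)$ such that, for real or complex $u^0$ with $\|u^0\|\le r_N$,*

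$$\|u(\tau_N)\|\le r_N^{3/2},\qquad \sup_t\|u(t)\|\le C\eta/h,\qquad \sup_t\|\partial_t^jv(t)\|\le C_j\,\eta\,h^{-j-1}\quad(j\ge0).$$

In §§2.1 and 2.2 we assume $T_*<\infty$, take $N$ large and work with the truncated system (1.4).

### 2.1 The adjoint problem

Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le2$ and $\int\chi=1$, and put $e_0=0$. A *pulse* of type $i\in\{0,\dots,m\}$ is a control $\eta\chi(t/\tau)e_i$ on $[0,\tau]$, with $h\le\tau\le2h$. A *train* is a finite concatenation of pulses, possibly empty. A *variation* is a function $\chi((t-t_*)/\tau)e_i$ with $i\ge1$, where $[t_*,t_*+\tau]$ is the interval of one of the pulses.

Along a solution of (1.4) define $U$ by $U'=Df(x)U$, $U(0)=\mathrm{Id}$. The solution of the adjoint problem

$$y'=-Df(x)^*y,\qquad y(0)=y^0,$$

is $y=(U^*)^{-1}y^0$. For controls bounded by $1$ and $t\le h^{1/2}$, we have

$$\|x(t)\|+\|U(t)-\mathrm{Id}\|\le N^Ch^{1/2}\le 1/4. \tag{2.1}$$

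Let $\mathcal C=\{y\in X:\ \|\Pi_Ny\|\ge\|y\|/2\}$.

**Lemma 2.2.** *Let a train of duration at most $h^{1/2}$ and a unit vector $y^0\in\mathcal C$ be given. One can append at most $CN$ pulses, and choose a variation $w$ on the last one, so that $\big|\int\langle y,w\rangle\,dt\big|\ge\delta$.*

*Proof.* For a vector field $Y$ put $\omega_Y(t)=\langle y(t),Y(x(t))\rangle$. Then

$$\omega_Y'=\omega_{[f+v(t),Y]}. \tag{2.2}$$

Apply Proposition 1.4 to $\Pi_Ny^0$. It gives a bracket $Y$ of length at most $CN$ with $|\omega_Y(0)|\ge N^{-CN}$.

Let $t_1$ be the end of the given train. Integrate (2.2) backwards from $t_1$, and iterate $\lceil N\rceil$ times. This expresses $\omega_Y(0)$ as a combination of values $\omega_{Y'}(t_1)$, plus a remainder. The $Y'$ are brackets of length at most $CN$. The sum of the moduli of the coefficients is at most $\sum_j(2h^{1/2})^j\le2$. By (1.5) the remainder is at most $h^{N/2}N^{CN}$, which is negligible. So $|\omega_{Y'}(t_1)|\ge N^{-CN}$ for one of the $Y'$.

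Put $V_i=f+\eta e_i$. In the operators $\operatorname{ad}$ defining $Y'$, substitute $f=V_0$ and $e_i=(V_i-V_0)/\eta$. We find $q\le CN$ and

$$Y''=\operatorname{ad}V_{i_1}\cdots\operatorname{ad}V_{i_{q-1}}e_i\qquad\text{with}\qquad|\omega_{Y''}(t_1)|\ge e^{-CN\ell^4}.$$

Append pulses of types $i_1,\dots,i_{q-1},0$ and durations $\tau_1,\dots,\tau_q$. Let $w$ be the variation in the direction $e_i$ on the last pulse, and put $g(\tau_1,\dots,\tau_q)=\int\langle y,w\rangle\,dt$.

Rescale each pulse to the unit interval. The durations then appear as factors in the equations for $(x,y)$. So $g$ extends holomorphically to a polydisc $|\tau_j|\le N^{-C}$, on which $|g|\le1$. Differentiate successively in $\tau_q,\dots,\tau_1$ at $0$. By (2.2) and $\int\chi=1$,

$$\partial_1\cdots\partial_qg(0)=\omega_{Y''}(t_1). \tag{2.3}$$

Suppose that $|g|<\delta$ on $[h,2h]^q$. Let $M=\lceil N\ell^2\rceil\ge q$, and let $Q$ be the Taylor polynomial of total degree $M$ of $\sigma\mapsto g(h\sigma)$. Cauchy's estimate on complex lines through $0$ gives, on $[1,2]^q$,

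$$|Q|\le\delta+2(2hN^C)^{M+1}\le\delta N^{CM},$$

since $h^M\le\delta$. By Markov's inequality, each partial derivative multiplies this bound by at most $2M^2$. Taylor's formula from $(1,\dots,1)$ to $0$ then yields

$$|\partial_1\cdots\partial_qQ(0)|\le e\,(2qM^2)^M\delta N^{CM}\le e^{-N\ell^5+CN\ell^3}.$$

By (2.3) the left side is at least $h^qe^{-CN\ell^4}\ge e^{-C'N\ell^4}$. This is a contradiction for large $N$. ∎

We next pass from one covector to all of them without weakening $\delta$. The determinant argument is borrowed from sequential estimation; see for instance [10].

**Lemma 2.3.** *There are a train of duration at most $N^Ch$ and variations $w_1,\dots,w_\nu$ with disjoint supports, $\nu\le N^C$, such that the vectors $\zeta_j=\int U^{-1}w_j\,dt$ satisfy*

$$\sum_j\langle y,\zeta_j\rangle^2\ge\delta^2\|y\|^2\qquad(y\in\mathcal C).$$

*Proof.* Start with the empty train. After $j$ steps put $\Sigma_j=\delta^2\mathrm{Id}+\sum_{i\le j}\zeta_i\otimes\zeta_i$. If the inequality fails for a unit vector $y\in\mathcal C$, apply Lemma 2.2 to $y$. This leaves $\zeta_1,\dots,\zeta_j$ unchanged and gives $\zeta_{j+1}$ with $|\langle y,\zeta_{j+1}\rangle|\ge\delta$. By the Cauchy–Schwarz inequality,

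$$\frac{\det\Sigma_{j+1}}{\det\Sigma_j}=1+\langle\Sigma_j^{-1}\zeta_{j+1},\zeta_{j+1}\rangle\ge1+\frac{\langle y,\zeta_{j+1}\rangle^2}{\langle\Sigma_jy,y\rangle}\ge\frac32.$$

Since $\|\zeta_i\|\le1$, we obtain $(3/2)^j\le\big((1+j)/\delta^2\big)^{\dim X}$. Both $\dim X$ and $\log(1/\delta)$ are at most $N^C$. So the procedure stops before $j=N^{C'}$ for a fixed $C'$. Until then the duration is at most $CN^{C'+1}h\le h^{1/2}$, so Lemma 2.2 applies at each step. ∎

### 2.2 Closing the loop

We return close to $0$ by concatenating translates of this train. Cancelling terms by symmetries is an idea of H. Sussmann [21]. Gaining one order at a time would take exponentially many copies, which is too many here. We double the order at each step, in the spirit of [5]. The translations are found by a fixed point argument, as are the designs of [4].

**Lemma 2.4.** *For every integer $M\ge2$ there are $L\le M^C$ and $\theta_1=0,\theta_2,\dots,\theta_L\in\mathbb T^d$ such that*

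$$\sum_{j=1}^LQ(j)\,e^{iq\cdot\theta_j}=0$$

*for every polynomial $Q$ of degree at most $M$ and every $q\in\mathbb Z^d$ with $0<|q|\le M$. Here $C$ depends only on $d$.*

*Proof.* Take the $\theta_j$ proportional to $(1,2M+1,\dots,(2M+1)^{d-1})$. This reduces the statement to $d=1$, with $M$ replaced by $(2M+1)^d$. By conjugation it is enough to treat $1\le q\le M$. The condition $\theta_1=0$ is obtained at the end by a common translation.

Let $Q_0,\dots,Q_M$ be the orthonormal Legendre polynomials of $[0,1]$. Their $C^1$ norms are at most $M^C$. Let $L$ be a multiple of $2M+1$ and put $\vartheta_j=2\pi j/(2M+1)$. For $z=(z_{pq})\in\mathbb C^{(M+1)M}$ define

$$\theta_j(z)=\vartheta_j+2\operatorname{Re}\sum_{p,q}z_{pq}Q_p(j/L)e^{-iq\vartheta_j},\qquad \Psi_{pq}(z)=\frac1{iqL}\sum_jQ_p(j/L)e^{iq\theta_j(z)}.$$

Let $g\in C^1[0,1]$ and $|q|\le2M$. The mean $L^{-1}\sum_jg(j/L)e^{iq\vartheta_j}$ equals $\int g$ if $q=0$ and $0$ otherwise, up to an error $(2M+1)\|g'\|_\infty/L$. For $q\ne0$ this is seen by summing over consecutive periods.

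Expanding the exponential to first order in $z$, we deduce

$$|\Psi(z)-z|\le M^{C_1}(L^{-1}+|z|^2)\qquad(|z|\le1)$$

for a fixed $C_1$. Take the least admissible $L\ge4M^{2C_1}$. Then $z\mapsto z-\Psi(z)$ maps the ball of radius $M^{-C_1}/2$ into itself. By Brouwer's theorem, $\Psi$ has a zero. ∎

**Lemma 2.5.** *The train of Lemma 2.3 extends to a control $\bar v\in C_c^\infty((0,\tau);E_\kappa)$, with $\tau\le h^{1/2}$, such that*

$$\|S^X_\tau(\bar v)\|\le2e^{-N^2},\qquad \sup_t\|\partial_t^j\bar v\|\le C_j\eta h^{-j-1}.$$

*Proof.* For a control $v$ of duration $\tau$, let $V(t)$ be the derivation along $f+v(t)$, acting on germs of functions at $0\in X$. Its Chen series is the formal series

$$\mathsf C(v)=\sum_{j\ge0}\lambda^j\int_{0<t_1<\dots<t_j<\tau}V(t_1)\cdots V(t_j)\,dt.$$

The series of a concatenation is the product of the series. Translations act on the operators by conjugation, and $\mathsf C(v)^\theta=\mathsf C(v^\theta)$ because $f$ commutes with them. The coefficient of $\lambda^j$ in $\mathsf C(v^\theta)$ is a trigonometric polynomial in $\theta$ with frequencies $|q|\le\kappa j$.

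Call $v$ *symmetric of order $p$* if $\mathsf C(v)$ is translation invariant modulo $\lambda^p$. Every control is symmetric of order $1$.

**Doubling the order.** Let $v$ be symmetric of order $p$. Write $\mathsf C(v)=W+Z$, where $W$ is the average of $\mathsf C(v)^\theta$ over $\theta$. Then $W=1+O(\lambda)$, $Z=O(\lambda^p)$, and

$$Z^\theta=\sum_{0<|q|\le2\kappa p}e^{iq\cdot\theta}Z_q\quad\bmod\lambda^{2p}.$$

Take $\theta_1,\dots,\theta_L$ from Lemma 2.4 with $M=2\kappa p$. The concatenation of $v^{\theta_1},\dots,v^{\theta_L}$ has the series

$$W^L+\sum_{j=1}^LW^{j-1}Z^{\theta_j}W^{L-j}\quad\bmod\lambda^{2p}.$$

Expand in powers of $W-1$. Only the terms $(W-1)^\alpha Z_q(W-1)^\beta$ with $\alpha+\beta<p$ survive in the sum. The coefficient of such a term is

$$\sum_j\binom{j-1}{\alpha}\binom{L-j}{\beta}e^{iq\cdot\theta_j}=0.$$

Since $W^L$ is invariant, the concatenation is symmetric of order $2p$. It begins with $v$.

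**The nonconstant modes.** Start from the train of Lemma 2.3 and double the order $\lceil\log_2N^2\rceil$ times. Each step multiplies the duration by at most $N^C$. We obtain a control $v$, symmetric of order at least $N^2$, of duration $\tau'\le e^{C\ell^2}h\le h^{3/4}$.

Let $x_\lambda$ be the state at time $\tau'$ of $x'=\lambda(f(x)+v)$, $x(0)=0$. It is holomorphic and bounded by $1$ for $|\lambda|\le e$. Its Taylor series is obtained by applying $\mathsf C(v)$ to the coordinate functions and evaluating at $0$. The Taylor coefficients of order less than $N^2$ are therefore translation invariant, so they lie in $E_0$. By the Schwarz lemma,

$$\|x_1-\Pi_0x_1\|\le e^{-N^2}.$$

**The constant mode.** By Proposition 1.2, $\|\Pi_0x_1\|\le\eta$. The space $E_0$ is invariant under $f$, and $f|_{E_0}$ does not depend on $N$. Let $\gamma(t)$ be the uncontrolled solution issued from $\Pi_0x_1$. Put $\tilde\gamma(t)=\chi_1(t/h)\gamma(t)$, where $\chi_1$ is smooth, equal to $1$ near $0$ and to $0$ near $1$.

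Append the control $\tilde\gamma'-f(\tilde\gamma)$ on an interval of length $h$. It takes values in $E_0$, vanishes near both ends and satisfies the required bounds. It steers $\Pi_0x_1$ to $0$. By Gronwall's lemma it steers $x_1$ to a state of norm at most $2e^{-N^2}$. ∎

### 2.3 Proofs of the theorems

*Proof of Theorem 2.1.* Take $\bar v$ and $\tau$ from Lemma 2.5, and extend the $w_j$ by zero. Define linear maps $\mathbb R^\nu\to E_N$ by

$$\Lambda z=\Pi_N\,\partial_vS_\tau(0,\bar v)\sum_jz_jw_j,\qquad \Lambda^Xz=\Pi_N\,DS^X_\tau(\bar v)\sum_jz_jw_j=\Pi_NU(\tau)\sum_jz_j\zeta_j.$$

Let $\psi\in E_N$ be a unit vector. By (2.1), $y=U(\tau)^*\psi$ belongs to $\mathcal C$ and $\|y\|\ge3/4$. Lemma 2.3 gives $|(\Lambda^X)^*\psi|\ge3\delta/4$. Moreover $\|\sum z_jw_j\|_{L^1}\le|z|$, so $\|\Lambda-\Lambda^X\|\le Ce^{-N^2}$ by Proposition 1.2. Hence $\Lambda$ has a right inverse $\Lambda^{-1}$ of norm at most $2/\delta$.

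On $[0,\tau]$ use the control

$$v=\bar v+\sum_jz_jw_j,\qquad z=-\Lambda^{-1}\Pi_N\,\partial_{u^0}S_\tau(0,\bar v)\,u^0.$$

Then $|z|\le Cr_N/\delta\le\eta$, which gives the bounds on $v$. Taylor's formula for $S_\tau$ at $(0,\bar v)$ gives

$$u(\tau)=u^1+O\big(e^{-N^2}+r_N^2/\delta^2\big),\qquad \Pi_Nu^1=0,\qquad\|u^1\|\le Cr_N/\delta.$$

Now apply the zero control during the time $t=N^{-1/2}/c$, with $c$ as in (1.3), and put $\tau_N=\tau+t$. Since $a\ge2$, we have $\|e^{tA}u^1\|\le Cr_N\|u^1\|$. The trees other than $\circ$ contribute $O(\|u(\tau)\|^2)$. Hence

$$\|u(\tau_N)\|\le C\big(e^{-N^2}+r_N^2/\delta^2\big)\le r_N^{3/2}$$

for large $N$. The bound on $\sup_t\|u(t)\|$ follows from Proposition 1.2. ∎

*Proof of Theorem 1.* **The case $T>T_*$.** Fix $T_1\in(T_*,T)$. Put $N_j=(3/2)^{2j/3}N_0$, so that $r_{N_{j+1}}=r_{N_j}^{3/2}$. If $N_0$ is large, then

$$T_2:=T_1+\sum_j\tau_{N_j}\le T_1+CN_0^{-1/2}<T.$$

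Use the zero control on $[0,T_1]$. By Proposition 1.2, $\|u(T_1)\|\le r_{N_0}$ if $r$ is small. Then apply Theorem 2.1 successively with $N_0,N_1,\dots$

For each fixed $j$, $\eta h^{-j-1}\to0$ as $N\to\infty$. So $u$, $v$ and all the derivatives of $v$ tend to $0$ as $t\uparrow T_2$. Extending $u$ and $v$ by zero gives a solution with a smooth control and $u(T)=0$. Both are smaller than $\varepsilon$ if $N_0$ is large and $r$ is small.

All these estimates hold for complex $u^0$. The map $u^0\mapsto v$ is thus a uniform limit of bounded holomorphic maps on a ball, and it is the sum of its Taylor series there.

**The case $T<T_*$.** We first show that any solution satisfies

$$\widehat{F(u(t))}(k)=B(k)w(t,k),\qquad|w(t,k)|\le C_u\langle k\rangle^a. \tag{2.4}$$

Let $G_1=G-DG(0)$, and fix $t$ and $k$. For $k'\in\mathbb R^d$, let $\beta_u(k')$ be the $k$-th Fourier coefficient of

$$\int_0^1DG_1(\sigma Ju)\cdot\big((\partial+ik'-ik)^\alpha u\big)_{|\alpha|\le a}\,d\sigma.$$

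This is a polynomial in $k'$ with coefficients at most $C_u\langle k\rangle^a$, and $\beta_u(k)=\widehat{F(u)}(k)$. For small $u$, expansion gives

$$\beta_u(k')=\sum_{p\ge2}\ \sum_{l_1+\dots+l_p=k}m_p\Big(l_1,\dots,l_{p-1},\,k'-\sum_{j<p}l_j;\ \hat u(l_1),\dots,\hat u(l_p)\Big),$$

so $\beta_u\in\mathcal B\otimes\mathbb C$. This remains true for any $u$, because $\lambda\mapsto\beta_{\lambda u}$ is analytic on $[0,1]$. Thus (2.4) holds.

Fix $T'\in(T,T_*)$. Inequality (2) fails at time $T'$ for a sequence $(k_j,y_j)$ with $0<|k_1|<|k_2|<\cdots$. Normalize $y_j$ so that $z_j=e^{TA(k_j)^*}y_j$ is a unit vector. By (1.1),

$$|K(k_j)^*y_j|\le|e^{(T'-T)A(k_j)^*}z_j|\le Ce^{-c|k_j|^a}.$$

Let $u^0=2\operatorname{Re}\sum_je^{-|k_j|}z_je^{ik_j\cdot x}$. This function is analytic.

Suppose that $\lambda u^0$ is steered to zero at time $T$ by a control with values in $E_\kappa$. For $|k_j|>\kappa$, Duhamel's formula gives

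$$\lambda e^{-|k_j|}=-\int_0^Ty_j^*\,e^{(T-t)A(k_j)}B(k_j)\,w(t,k_j)\,dt.$$

By (1.1) and (2.4), the right side is $O(\langle k_j\rangle^{2a}e^{-c|k_j|^a})$. Since $a\ge2$, letting $j\to\infty$ gives $\lambda=0$. ∎

*Proof of Corollary 2.* If (K) fails infinitely often, then so does (2), and $T_*=\infty$. Otherwise $\mathcal D(k)\ne0$ for large $|k|$, and we claim that $\mathcal D(k)\ge c\langle k\rangle^{-C}$ there.

This is clear for $d=1$. In the algebraic case choose a basis of $\mathcal B$ with algebraic coefficients. A fixed integer multiple of $\mathcal D(k)$ is then a nonzero algebraic integer in a fixed number field. Its conjugates are $O(\langle k\rangle^C)$ and their product has modulus at least $1$, which proves the claim.

It follows that $|K(k)^*y|\ge c\langle k\rangle^{-C}|y|$ for large $|k|$, so $T_*=0$ by (1.1). Theorem 1 gives the conclusion. ∎

### 2.4 Examples

**Example 2.1 (reaction–diffusion systems).** Consider $\partial_tu=D\Delta u+Mu+g(u)+v$, where the eigenvalues of $D$ have positive real part and $g=O(|u|^2)$ is analytic. The matrix $B$ is constant, and its range is spanned by the values of $g$. Here $\mathcal D(k)$ is a polynomial in $|k|^2$. So $T_*=0$ if the pair $(M-\mu D,B)$ satisfies the Kalman condition for one real $\mu$, and $T_*=\infty$ otherwise. For instance, with $d_1,d_2>0$, the system

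$$\partial_tu_1=d_1\Delta u_1+u_1u_2+v_1,\qquad\partial_tu_2=d_2\Delta u_2-u_1u_2+v_2$$

is locally null controllable by finitely many modes if and only if $d_1\ne d_2$.

**Example 2.2 (mean curvature flow of graphs).** For

$$\partial_tu=\Delta u-\frac{\nabla^2u(\nabla u,\nabla u)}{1+|\nabla u|^2}+v$$

we have $m_3(k/3,k/3,k/3)=-|k|^4/81$. This value is a combination of the entries of $B(k)$ with coefficients polynomial in $k$. Hence $|B(k)|\ge c\langle k\rangle^{-C}$ for $k\neq0$, and $T_*=0$.

**Example 2.3 (positive minimal times).** On $\mathbb T^2$ consider $\partial_tu=\Delta u+(\partial_1-\alpha\partial_2)(u^2)+v$. Then $B(k)=i(k_1-\alpha k_2)$ and

$$T_*=\limsup_{|k|\to\infty}\frac{-\log|k_1-\alpha k_2|}{|k|^2}.$$

This is $\infty$ for rational $\alpha$ and $0$ for $\alpha=\sqrt2$. Given $\tau>0$, define a continued fraction by $a_{j+1}=\lceil e^{\tau(p_j^2+q_j^2)}\rceil$, where $p_j/q_j$ are the convergents. Then $|p_j-\alpha q_j|$ is comparable to $1/(a_{j+1}q_j)$. If $k_2\ne0$ and $k_1/k_2$ is not a convergent, Legendre's theorem gives $|k_1-\alpha k_2|\ge1/(2|k_2|)$. Hence $T_*=\tau$.

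For the scalar semilinear heat equation, the number of modes is explicit and the result is global.

**Corollary 2.6.** *Let $g$ be a real polynomial of degree at least $2$ with $g(0)=0$, and let $s>4+d/2$ be an integer. For every $T>0$, the equation $\partial_tu=\Delta u+g(u)+v$ can be steered from any $u^0\in H^s(\mathbb T^d)$ to $u(T)=0$ by a control $v\in L^2(0,T;E_1)$. Here $E_1$ is spanned by the $2d+1$ functions $1,\cos x_j,\sin x_j$.*

*Proof.* We have $T_*=0$. The size of $\kappa$ was only used to obtain Proposition 1.4. Let $p\ge2$ be least with $g^{(p)}(0)\ne0$. The operators $F_p(e^{\pm ix_j},1,\dots,1,\cdot)$ are nonzero multiples of multiplication by $e^{\pm ix_j}$. Starting from $1$, they produce $e^{ik\cdot x}$ in at most $\sqrt d\,|k|$ steps. The constant subtracted in the definition of the field $Z$ is zero if $p>2$, and is a multiple of $e^{\pm ix_j}$ if $p=2$. So Proposition 1.4, and with it Theorem 1, holds with $\kappa=1$.

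It remains to reach an arbitrarily small ball around $0$ in $H^s$ before time $3T/4$. For polynomials of odd degree at least $3$, V. Nersesyan [19] proves that any state of $H^s$ can be steered into any open ball of $H^s$, in any prescribed time, by an $L^2$ control with values in $E_1$.

For even degree, put $v=\gamma'-g(\gamma)$ with $\gamma=\gamma(t)$ independent of $x$. Then $w=u-\gamma$ solves

$$\partial_tw=\Delta w+g(\gamma+w)-g(\gamma).$$

Let $R=\|u^0\|_\infty$. Given $\mu>0$, choose $M$ such that $g'\le-\mu$ on $[M-2R,M+2R]$. Let $\gamma$ go from $0$ to $M$, stay there during the time $T/4$, and return to $0$. Make the two transitions so short that each at most doubles $\|w\|_\infty$. By the maximum principle, the final state is bounded by $4Re^{-\mu T/4}$. By parabolic smoothing, a further uncontrolled evolution during the time $T/4$ gives a state whose $H^s$ norm tends to $0$ as $\mu\to\infty$. ∎

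## References

1. A. Agrachev, A. Sarychev, *Controllability of 2D Euler and Navier–Stokes equations by degenerate forcing*, Comm. Math. Phys. 265 (2006).
2. F. Ammar-Khodja, A. Benabdallah, C. Dupaix, M. González-Burgos, *A Kalman rank condition for the localized distributed controllability of a class of linear parabolic systems*, J. Evol. Equ. 9 (2009).
3. K. Beauchard, F. Marbach, *Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations*, arXiv:1712.09790.
4. A. Bondarenko, M. Viazovska, *Spherical designs via Brouwer fixed point theorem*, SIAM J. Discrete Math. 24 (2010).
5. A. Bouland, T. Giurgica-Tiron, *Efficient universal quantum compilation: an inverse-free Solovay–Kitaev algorithm*, preprint (2021).
6. R. Buffe, A. Duca, H. Parada, *Global approximate controllability for the Navier–Stokes equations with finite-dimensional localized forces*, arXiv:2612.24546.
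7. J. C. Butcher, *An algebraic theory of integration methods*, Math. Comp. 26 (1972).
8. J.-M. Coron, *Control and Nonlinearity*, American Mathematical Society, 2007.
9. J.-M. Coron, E. Crépeau, *Exact boundary controllability of a nonlinear KdV equation with critical lengths*, J. Eur. Math. Soc. 6 (2004).
10. V. Dani, T. Hayes, S. Kakade, *Stochastic linear optimization under bandit feedback*, Proc. COLT (2008).
11. S. Dolecki, *Observability for the one-dimensional heat equation*, Studia Math. 48 (1973).
12. A. Duca, E. Pozzoli, C. Urbani, *On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories*, arXiv:2407.10521.
13. H. O. Fattorini, D. L. Russell, *Exact controllability theorems for linear parabolic equations in one space dimension*, Arch. Rational Mech. Anal. 43 (1971).
14. N. Glatt-Holtz, D. Herzog, J. Mattingly, *Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations*, arXiv:1706.01997.
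15. M. Hairer, J. Mattingly, *Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing*, Ann. of Math. 164 (2006).
16. D. Harrivel, *Butcher series and control theory*, arXiv:math/0603133.
17. G. Lebeau, L. Robbiano, *Contrôle exact de l'équation de la chaleur*, Comm. Partial Differential Equations 20 (1995).
18. F. Marbach, *Time-iteration methods for controllability*, arXiv:2602.19272.
19. V. Nersesyan, *Approximate controllability of nonlinear parabolic PDEs in arbitrary space dimension*, arXiv:1901.04890.
20. A. Shirikyan, *Approximate controllability of three-dimensional Navier–Stokes equations*, Comm. Math. Phys. 266 (2006).
21. H. J. Sussmann, *A general theorem on local controllability*, SIAM J. Control Optim. 25 (1987).
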